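# A Geometric-Mean Law for Certifying Binary Segmentations by Hand Probing

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary segmentation of a database with $k$ target values corresponds to a point in $k$-dimensional space. A *hand probe* maximizes a linear function over the available points. We ask how many probes it takes to find a rule whose value under a convex criterion exceeds a threshold, or to prove that no rule exceeds it by more than $2\varepsilon$.

Suppose that $m$ halfspaces, unknown to the algorithm, certify the rules below the threshold with tolerance $\varepsilon$. Let $\delta$ be a resolution at which the criterion changes by at most $\varepsilon$. We give a deterministic algorithm that uses

$$\exp O\Big(\sqrt{k\,\log m\,\log(1/\delta)}+\sqrt k\,\log(k/\delta)\Big)$$

probes on every family of tests. For entropy at a fixed accuracy, a certificate of size $2^{o(k)}$ therefore implies that $2^{o(k)}$ probes suffice.

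The bound is optimal up to the constant in the exponent, even for randomized algorithms, in two ranges. The first is entropy at a fixed small accuracy with $\log^2k\le\log m\le k/6400$. The second is the gini index, entropy and $\chi^2$ with equal class sizes, $\varepsilon\le k^{-C}$ for an absolute constant $C$, and $\varepsilon^{-2}\le m\le\varepsilon^{-k/4096}$. These bounds count probes only, and the hard inputs are general families of tests.

## 1 Introduction

Morimoto, Fukuda, Matsuzawa, Tokuyama and Yoda [MFM+98] search for good association rules by exploring a convex hull of *stamp points*. Their Probing Algorithm sees the hull only through hand probes. The same approach applies to any family of tests over which linear functions can be optimized, such as the region rules of [FMMT96].

Their experiments show that good rules appear long before the search ends, and that the search becomes expensive as the number $k$ of target values grows. Much of the cost thus lies in establishing that the search may stop. This paper studies that cost with $k$ treated as a variable.

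### The Stopping Problem

Let $F\subseteq[0,1]^k$ be a nonempty finite set of stamp points. A hand probe with direction $\theta\ne0$ returns a point of $F$ that maximizes $\langle\theta,x\rangle$. We are given a convex criterion $f$ on $[0,1]^k$, a threshold $\tau$, an accuracy $\varepsilon$, and a *resolution* $0<\delta\le1/2$ such that

$$\|x-x'\|_\infty\le\delta\quad\Longrightarrow\quad|f(x)-f(x')|\le\varepsilon .$$

The threshold may be a significance level or the value of the best rule found so far. The **stopping problem** is to return a point of $F$ with $f>\tau$, or to declare correctly that $f\le\tau+2\varepsilon$ on $F$.

A **certificate** is a set of halfspaces with two properties:

- Each halfspace contains all points of $F$ with $f\le\tau$.
- On their intersection with the cube, $f\le\tau+\varepsilon$.

Let $m$ be the smallest size of a certificate, or 2 if that size is less than 2. When no rule exceeds $\tau$, the smallest size is the number of probes that an algorithm with perfect foresight would need to prove the bound $\tau+\varepsilon$.

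### A Naive Approach

Probing a net of $(3/\delta)^k$ directions always solves the problem. Exponential dependence on $k$ is necessary in the worst case, already for the Euclidean norm [BGK+01]. The net, however, costs as much on an easy input as on a hard one. We want to know how much a short certificate helps when nobody tells us where it is.

### Related Work

The two-ing method [BFOS84] examines $2^{k-1}$ groupings of the target values, and the Probing Algorithm starts from a polytope with $2^k$ facets. Polynomial algorithms approximate the remaining impurity of a categorical split within a constant factor [LMP18], but that does not determine the gain to a prescribed accuracy.

Dobkin, Edelsbrunner and Yap [DEY86] reconstruct a polytope with a number of probes governed by its vertices and facets. These can be far more numerous than the halfspaces of a certificate. Instance-by-instance guarantees are known for planar convex curves [DDY16] and for low-dimensional separation queries [HJR20]. We know of no published bound in terms of $m$ that is subexponential in $k$.

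Our main tool belongs to the study of the log-rank conjecture. Lovett [Lov16] found constant submatrices of relative size $2^{-O(\sqrt r\log r)}$ in Boolean matrices of rank $r$, and Sudakov and Tomon [ST24] removed the logarithm. Hunter, Milojević, Sudakov and Tomon [HMST24] obtained $2^{-O(t\sqrt r)}$ for entries in $\{0,\dots,t\}$. For intersection matrices of subsets of an $r$-set with a fraction $\alpha$ of zeros, they found zero submatrices of relative size $2^{-O(\sqrt{r\log(1/\alpha)})}$. We need this last dependence on $\alpha$ for real matrices of either sign, together with logarithmic dependence on the precision.

Reweighting arguments with a square-root exponent also occur in [BKS17], and optimality conditions are used for related problems in [JWX26]. The first step of our Lemma 2.2 is the classical passage from hypercontractivity to maximal correlation [AG76].

### Main Results

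- **An algorithm (Theorem 3.1).** Without knowing $m$, we solve the stopping problem with
$$\exp O\big(\sqrt{k\log m\log(1/\delta)}+\sqrt k\log(k/\delta)\big)$$
probes. Up to a constant, the first term is the geometric mean of the logarithms of the two natural costs, $m$ and $(3/\delta)^k$. The computation between probes takes $(k/\delta)^{O(k)}$ operations.

- **Matching lower bounds (Theorems 4.1 and 4.2).** For general families of tests and equal class sizes, the optimal number $Q$ of probes satisfies
$$\log Q=\Theta\big(\sqrt{k\,\log m\,\log(1/\varepsilon)}\big).$$
This holds for all three criteria when $\varepsilon\le k^{-C}$ and $\varepsilon^{-2}\le m\le\varepsilon^{-k/4096}$. It also holds for entropy at each fixed $\varepsilon\le1/20$ when $\log^2k\le\log m\le k/6400$.

- **A theorem on low-rank matrices (Theorem 2.1).** One consequence extends the zero-submatrix bound of [HMST24], for $\alpha\le1/2$ and up to logarithmic factors in the exponent, to all nonnegative matrices whose nonzero entries lie in a polynomial range.

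Logarithms are natural, and implied constants are absolute unless $\varepsilon$ is declared fixed.

## 2 Geometry of the Stopping Problem

### 2.1 Stamp Points

We normalize the stamp point of a test so that $x_i$ is the fraction of the records with the $i$-th target value that pass it.

**Lemma 2.1** $m\le(3/\delta)^k$.

**Proof:** Let $K$ be the convex hull of the points of $F$ with $f\le\tau$. The case $K=\emptyset$ is trivial. Take a $\delta$-net of the $\ell_1$ unit sphere with at most $(3/\delta)^k$ elements, and the supporting halfspaces of $K$ in these directions. A point $x$ of the cube in all of them satisfies $\langle\theta,x\rangle\le\max_{z\in K}\langle\theta,z\rangle+\delta$ whenever $\|\theta\|_1=1$. So $x$ is within $\ell_\infty$ distance $\delta$ of $K$, and $f(x)\le\tau+\varepsilon$. □

### 2.2 Criteria for Segmentation

Let $w_i>0$ be the share of the $i$-th target value, let $p=\sum_iw_ix_i$, and let $h$ be the binary entropy function. With $\chi^2$ divided by the number of records, the criteria are

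$$\mathrm{Gini}=\sum_i\frac{w_i^2(x_i-p)^2}{p(1-p)},\qquad \mathrm{Ent}=h(p)-\sum_iw_ih(x_i),\qquad \mathrm{Chi}=\sum_i\frac{w_i(x_i-p)^2}{p(1-p)}.$$

They are zero when $p\in\{0,1\}$, take values in $[0,1]$, and are convex [MFM+98].

The gradients of Gini and Chi have $\ell_1$ norm at most $2$ and $4/\min_iw_i$, respectively. Also $|h(s)-h(t)|\le2\sqrt{|s-t|}$. We may therefore take $\delta=\varepsilon/2$ for Gini, $\delta=\varepsilon^2/16$ for Ent, and $\delta=\varepsilon\min_iw_i/4$ for Chi.

### 2.3 Low Rank of the Slack Matrix

The slacks of points with respect to halfspaces form a matrix of rank at most $k+1$. We show that if some fraction of such a matrix is nonpositive, then a large part of it has a nearly nonpositive average.

In this subsection, $J$ is a finite real matrix of rank at most $r$, with probability distributions $\mu$ on its rows and $\nu$ on its columns. We discard rows and columns of probability zero. Let $T$ be the indicator of $\{J\le0\}$.

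Given distributions $a$ and $b$, we regard a matrix $M$ as an operator from $L^2(b)$ to $L^2(a)$, so that $\langle\phi,M\psi\rangle=\mathbb E_{a\times b}[\phi M\psi]$. Put $\|M\|_2^2=\mathbb E_{a\times b}M^2$. The operator norm is at most $\|M\|_2$. If $M$ has rank at most $r$, its trace norm is at most $\sqrt r\|M\|_2$, and at most $r$ times its operator norm.

The first lemma is efficient when $T$ is not too sparse.

**Lemma 2.2** Suppose that $|J|\le1$, $\mathbb E_{\mu\times\nu}T\ge\alpha>0$ and $0<\eta\le1$. Then there are sets $A,B$ with $\mu(A),\nu(B)\ge(\alpha\eta/9)^{4\sqrt r}$ such that the average of $J$ on $A\times B$ is at most $\eta$.

**Proof:** Put $\kappa=1/\sqrt r$. For $c>0$ define

$$S(c)=\max\ \mathbb E_{\mu\times\nu}\big[\xi(x)\,\omega(y)\,(T-cJ)\big],$$

where $\xi,\omega\ge0$ have norm one in $L^{1+\kappa}(\mu)$ and $L^{1+\kappa}(\nu)$. We claim that $S(2c)\ge\frac34S(c)$ whenever $S(c)>0$.

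Take a maximizer and put $a=\xi^{1+\kappa}\mu$ and $b=\omega^{1+\kappa}\nu$. On their supports let

$$t=\frac{T}{S(c)\,\xi^\kappa\omega^\kappa},\qquad j=\frac{cJ}{S(c)\,\xi^\kappa\omega^\kappa}.$$

Then $\mathbb E_{a\times b}(t-j)=1$. Let $\phi,\psi$ have mean zero under $a,b$. Comparison with $\xi(1+s\phi)$ and $\omega(1+s\psi)$ gives, for small $s$ of either sign,

$$\mathbb E_{a\times b}\big[(t-j)(1+s\phi)(1+s\psi)\big]\le1+\tfrac12\kappa s^2\big(\|\phi\|^2+\|\psi\|^2\big)+O(|s|^3).$$

The first-order terms show that $Z=t-j-1$ has zero row and column means. The second-order terms show that its operator norm is at most $\kappa$. The matrix $j$ has rank at most $r$, and $tj\le0$ pointwise. Hence

$$-\|j\|_2=-\kappa\sqrt r\,\|j\|_2\le\mathbb E[Zj]\le-\|j\|_2^2-\mathbb Ej .$$

So $\mathbb Ej\le1/4$. The same $\xi,\omega$ give $S(2c)\ge S(c)(1-\mathbb Ej)$, which proves the claim.

Constant functions give $S(\alpha/2)\ge\alpha/2$. Double $c$ from $\alpha/2$ until $1/\eta\le c<2/\eta$. By the claim, $cS(c)\ge\alpha^2/4$. The maximizer at this $c$ satisfies

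$$\mathbb E_{\mu\times\nu}[\xi\omega(\eta-J)]\ge S(c)/c\ge\alpha^2\eta^2/16.\tag{1}$$

Write the left side as an integral over pairs of level sets $A_s=\{\xi>s\}$ and $B_{s'}=\{\omega>s'\}$. Let $\zeta=(\alpha\eta/9)^{4\sqrt r}$. If the lemma fails, the integrand is negative whenever both sets have measure at least $\zeta$. It is always at most $2\mu(A_s)\nu(B_{s'})$. Hölder's inequality gives

$$\int_{\mu(A_s)<\zeta}\mu(A_s)\,ds\le\zeta^{\kappa/(1+\kappa)}\le(\alpha\eta/9)^2,\qquad\int\nu(B_{s'})\,ds'\le1,$$

and likewise with the roles exchanged. The left side of (1) is then at most $4\alpha^2\eta^2/81$, a contradiction. □

This lemma costs $\sqrt r\log(1/\alpha)$ in the exponent, which is useless for large certificates. The next lemma raises a very small density at a much lower cost. Assume that $|J|\le R$ with $R\ge1$, that $0<\alpha,\eta\le1/2$, and that

- **(i)** in every row, the nonpositive entries have $\nu$-measure at least $\alpha$;
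- **(ii)** every column has $\mu$-mean at most 1.

**Lemma 2.3** For every $1\le\beta\le r$ there are distributions $a\le\Lambda\mu$ and $b\le\Lambda\nu$ with

$$(a\times b)\{J\le\eta\}\ge\Big(\frac{\eta}{16rR}\Big)^2,\qquad \log\Lambda=8\sqrt{\frac r\beta}\,\Big(\log\frac1\alpha+\beta\log\frac{3e^2}\eta\Big).$$

**Proof:** Put $\kappa=\frac18\sqrt{\beta/r}\le\frac18$ and $H=\max(J,\eta)$.

Let $\pi_0$ draw $x$ from $\mu$, and then $y$ from $\nu$ conditioned on $J(x,y)\le0$. By (i), $\pi_0\le(\mu\times\nu)/\alpha$. Its marginals are $\mu$ and some $b_0\le\nu/\alpha$. If $\mathbb E_{\mu\times b_0}T\ge1/R$, these marginals prove the lemma. Otherwise (ii) and $H\le J+\eta+RT$ give $\mathbb E_{\mu\times b_0}H\le3$.

For a distribution $\pi$ supported on $\{J\le0\}$, with marginals $a$ and $b$, let $\gamma=\mathbb E_{a\times b}H\ge\eta$ and

$$\Psi(\pi)=-\mathrm{KL}(\pi\|\mu\times\nu)+(1-\kappa)\big(\mathrm{KL}(a\|\mu)+\mathrm{KL}(b\|\nu)\big)-\beta\log\gamma ,$$

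where KL denotes relative entropy. Let $\pi$ maximize $\Psi$. Then $\Psi(\pi)\ge\Psi(\pi_0)\ge\log\alpha-\beta\log3$. We show that its marginals have both required properties.

*First-order condition.* On the support of $\pi$, the expression

$$-\log\frac{\pi(x,y)}{\mu(x)\nu(y)}+(1-\kappa)\log\frac{a(x)b(y)}{\mu(x)\nu(y)}-\frac\beta\gamma\big(\mathbb E_bH(x,\cdot)+\mathbb E_aH(\cdot,y)\big)$$

equals a constant $\lambda$. Averaging over $\pi$ gives $\lambda=\Psi(\pi)+\beta\log\gamma-2\beta\ge-\kappa\log\Lambda$. Since $H\ge0$,

$$\pi(x,y)\le\Lambda^\kappa\mu(x)\nu(y)\Big(\frac{a(x)b(y)}{\mu(x)\nu(y)}\Big)^{1-\kappa}.$$

Sum over $y$ and use $\mathbb E_\nu(b/\nu)^{1-\kappa}\le1$. This gives $a\le\Lambda\mu$. By symmetry, $b\le\Lambda\nu$.

*Second-order condition.* Perturb $\pi$ to $\pi(1+s\chi)$, where $\mathbb E_\pi\chi=0$. The marginals become $a(1+s\phi)$ and $b(1+s\psi)$, with $\phi=\mathbb E_\pi[\chi|x]$ and $\psi=\mathbb E_\pi[\chi|y]$. The coefficient of $s^2$ in $\Psi$ is nonpositive. Dropping from it the nonnegative square contributed by $-\beta\log\gamma$, we obtain

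$$\frac{2\beta}\gamma\langle\phi,H\psi\rangle\ge(1-\kappa)\big(\|\phi\|^2+\|\psi\|^2\big)-\mathbb E_\pi\chi^2.\tag{2}$$

Take the singular value decomposition

$$\frac{\pi(x,y)}{a(x)b(y)}=1+\sum_i\rho_i\phi_i(x)\psi_i(y),$$

where $0<\rho_i\le1$ and the two systems of functions are orthonormal with mean zero. Call $i$ *large* if $\rho_i\ge4\kappa$. For a large $i$, the choice $\chi=\phi_i+\psi_i$ in (2) gives

$$\frac\beta\gamma\langle\phi_i,H\psi_i\rangle\ge\frac{\rho_i}{1+\rho_i}-\kappa\ge\kappa.\tag{3}$$

Let $U$ and $V$ consist of the mean-zero functions orthogonal to all large $\phi_i$ and all large $\psi_i$, respectively. Let $G$ send $(\phi',\psi')\in U\oplus V$ to the two conditional expectations of $\phi'+\psi'$. This is a symmetric operator on $U\oplus V$ with eigenvalues at least $1-4\kappa$.

Given unit vectors $\phi\in U$ and $\psi\in V$, take $(\phi',\psi')=G^{-1}(\phi,\psi)$ and $\chi=\phi'+\psi'$. Then

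$$\mathbb E_\pi\chi^2=\big\langle(\phi,\psi),G^{-1}(\phi,\psi)\big\rangle\le\frac2{1-4\kappa}.$$

Applying (2) for both signs of $\phi$ yields

$$\frac\beta\gamma\,|\langle\phi,H\psi\rangle|\le\frac1{1-4\kappa}-1+\kappa\le9\kappa.\tag{4}$$

*Conclusion.* Suppose that $(a\times b)\{J\le\eta\}<(\eta/16rR)^2$. The matrix $H-J$ vanishes off this set and is at most $2R$ on it. Hence

$$\|H-J\|_2\le\frac\eta{8r}\le\frac{\kappa\gamma}\beta .$$

By (3), $\langle\phi_i,J\psi_i\rangle\ge0$ for every large $i$. By (4), the compression of $J$ to $U$ and $V$ has operator norm at most $10\kappa\gamma/\beta$, and so trace norm at most $10r\kappa\gamma/\beta$. Therefore

$$\mathbb E_\pi J-\mathbb E_{a\times b}J=\sum_i\rho_i\langle\phi_i,J\psi_i\rangle\ge-\frac{40r\kappa^2\gamma}\beta=-\frac58\gamma .$$

But $\mathbb E_\pi J\le0$, while $\mathbb E_{a\times b}J\ge\gamma-\kappa\gamma/\beta\ge\frac78\gamma$. This is a contradiction. □

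**Theorem 2.1** Under the assumptions of Lemma 2.3, there are distributions $a\le\Lambda\mu$ and $b\le\Lambda\nu$ with $\mathbb E_{a\times b}J\le\eta$ and

$$\log\Lambda=O\Big(\sqrt{r\log\tfrac1\alpha\log\tfrac1\eta}+\log\tfrac1\alpha+\sqrt r\log\tfrac{rR}\eta\Big).$$

**Proof:** Apply Lemma 2.3 with $\beta$ the point of $[1,r]$ nearest to $\log(1/\alpha)/\log(1/\eta)$. Its cost is within the stated bound. Under the resulting distributions, apply Lemma 2.2 to $(J-\eta)/2R$, which has rank at most $r+1$, with precision $\eta/2R$. Conditioning on the two sets adds $O(\sqrt r\log(rR/\eta))$ to $\log\Lambda$ and makes the average of $J$ at most $2\eta$. Finally, replace $\eta$ by $\eta/2$. □

**Corollary 2.1** Let $J$ have rank at most $r$ and entries in $\{0\}\cup[1,t]$. Suppose that at least a fraction $\alpha$ of its entries are zero, where $0<\alpha\le1/2$. Then $J$ has a zero submatrix whose shares of the rows and of the columns are at least

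$$\exp\Big(-O\big(\sqrt{r\log(1/\alpha)\log(2rt)}+\log(1/\alpha)+\sqrt r\log(2rt)\big)\Big).$$

**Proof:** Keep the rows with at least a fraction $\alpha/2$ of zeros. They make up at least a fraction $\alpha/2$ of all rows. Apply Theorem 2.1 to $J/t$ with $\eta=1/(4rt)$, so that $(a\times b)\{J\ne0\}\le1/(4r)$.

We finish as in [GL14]. The rows whose nonzero entries have $b$-measure at most $1/(2r)$ have $a$-measure at least $1/2$. At most $r$ of them span the others, so they all vanish on a common set of columns of $b$-measure at least $1/2$. □

## 3 Algorithm

The algorithm maintains a set of places where a good rule might lie, and a weighted set of halfspaces that might belong to the certificate. It chooses each probe so that every possible answer shrinks one of the two. Whenever a probe returns a point with $f>\tau$, the algorithm outputs it and stops. We assume below that this has not happened.

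### 3.1 Preparation

We first find the affine hull of $F$ with at most $2k+1$ probes. After one initial probe, we repeatedly probe both signs of a direction orthogonal to all known differences of points and to all known constant directions. Each such pair finds a new point or a new constant direction. Let $n$ be the dimension of the affine hull. The case $n=0$ is trivial.

With $O(k^2\log(k+1))$ further probes, the barycentric spanner algorithm of [AK08] finds $v_0,\dots,v_n\in F$ such that every point of $F$ equals $v_0+\sum_ic_i(v_i-v_0)$ with $|c_i|\le2$. From now on we use the coordinates $z_i=\frac13\big(c_i-\frac1{n+1}\big)$. Put

$$D=3(k+1)^2,\qquad u=\delta/64.$$

In these coordinates $F\subseteq[-1,1]^n$, and the simplex spanned by the $v_i$ contains $[-1/D,1/D]^n$. Every certificate halfspace therefore has the form $\langle y,z\rangle\le1$ with $\|y\|_1\le D$.

We use the grid of mesh $u/D$ and round toward zero. Let $Y$ be the set of grid vectors with $\|y\|_1\le D$. For $\|y\|_1\le D$ and $z\in[-1,1]^n$, moving $z$ within a grid cell changes $\langle y,z\rangle$ by at most $u$. Rounding $y$ changes it by at most $u/12$. Let $Y^*\subseteq Y$ consist of the rounded vectors of a smallest certificate.

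Let $\Omega$ be the convex set of those $z\in[-1,1]^n$ that represent points of the original cube. It contains $0$ and $F$. From each grid cell that contains a point of $\Omega$ with $f>\tau+2\varepsilon$, choose one such point as a **candidate**. By convexity, it suffices to test the $2^{O(k)}$ vertices of the cell's intersection with $\Omega$. Both $Y$ and the set of candidates have size $(k/\delta)^{O(k)}$.

### 3.2 Two-Sided Probing Algorithm

Let $\mu$ be uniform on the remaining candidates, with mean $\bar x$. Let $\nu$ be proportional to the current weights on $Y$. For a candidate $x$, put

$$x'=(1-\delta)x+\delta\bar x/2 .$$

We say that $y$ **covers** $x$ if $\langle y,x'\rangle\ge1-u$.

Suppose that a probe $\theta\in Y$ returns a point whose rounding is $\hat z$. The **update** for $(\theta,\hat z)$ deletes every candidate with $\langle\theta,x-\hat z\rangle>2u$. It also sets to zero the weight of every $y$ with $\langle y,\hat z\rangle>1+2u$. Its **progress** is the larger of the $\mu$-measure and the $\nu$-measure removed.

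**Algorithm 3.1** For the guesses $g=2,4,8,\dots$, set all weights to 1, set $d=0$, and repeat the following steps. Move to the next guess as soon as the total weight is below $2^{d/g}$.

1. If no candidate remains, declare that $f\le\tau+2\varepsilon$ on $F$, and stop.
2. While the vectors covering some candidate have $\nu$-measure below $1/(2g)$, double their weights and increase $d$ by one.
3. Probe the $\theta\in Y$ that maximizes the least progress over all grid points $\hat z\in[-1,1]^n$.
4. Perform the update.

Step 2 is Clarkson's reweighting rule [Cla93].

### Performance Guarantee for the Algorithm

**Lemma 3.1** The cell of a deleted candidate contains no point of $F$. No weight in $Y^*$ is ever set to zero. Every candidate is covered by a vector of $Y^*$.

**Proof:** Let $z$ be the answer to the probe $\theta$. On the cell of a deleted candidate, $\langle\theta,\cdot\rangle>\langle\theta,\hat z\rangle+u\ge\langle\theta,z\rangle$. This proves the first statement.

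Since $f(z)\le\tau$, the point $z$ satisfies the certificate. Hence $\langle y,\hat z\rangle\le1+2u$ for every $y\in Y^*$.

For a candidate $x$, the point $x'$ lies in $\Omega$ and is within $\delta$ of $x$ in the original coordinates. So $f(x')>\tau+\varepsilon$, and $x'$ violates a certificate halfspace. The rounded vector of that halfspace covers $x$. □

**Lemma 3.2** Every update under the guess $g$ has progress at least $\rho$, where

$$\log(1/\rho)=O\big(\sqrt{k\log g\log(1/\delta)}+\log g+\sqrt k\log(k/\delta)\big).$$

**Proof:** We first find distributions $a\le\Lambda\mu$ and $b\le\Lambda\nu$, with $\log\Lambda$ within the stated bound, whose means $\tilde x,\tilde y$ satisfy

$$\langle\tilde y,\tilde x\rangle\ge1+7u.\tag{5}$$

If the vectors with $\langle y,\bar x\rangle\ge3/2$ have $\nu$-measure at least $1/(4g)$, take $a=\mu$ and condition $\nu$ on these vectors.

Otherwise condition $\nu$ on the remaining vectors. For each of them, $s_y=1-\langle y,\bar x\rangle/2$ lies in $[1/4,D]$. Define

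$$J(x,y)=\frac{1-u-\langle y,x'\rangle}{2s_y}=\frac{(1-\delta)(1-\langle y,x\rangle)+\delta s_y-u}{2s_y}.$$

This matrix has rank at most $k+1$, and $|J|\le4D$. Its nonpositive entries are the covering pairs, so Step 2 ensures (i) with $\alpha=1/(4g)$. Condition (ii) follows from $1-\langle y,\bar x\rangle=2s_y-1$.

Theorem 2.1 with $\eta=\delta/4$ gives distributions $a$ and $b_1$. Let $b$ be proportional to $b_1(y)/s_y$, so that $b\le4Db_1$. With $\tilde s=\mathbb E_bs_y\ge1/4$, the conclusion of the theorem becomes

$$(1-\delta)(1-\langle\tilde y,\tilde x\rangle)+\delta\tilde s-u\le\delta\tilde s/2 .$$

Since $u-\delta/8=-7u$, this implies (5).

Let $\theta$ be the rounding of $\tilde y$, and consider any $\hat z$. The inner products of $y$ or $\tilde y$ with $x$ or $\hat z$ are at most $D$.

- If $\langle\tilde y,\hat z\rangle\ge1+3u$, the vectors with $\langle y,\hat z\rangle>1+2u$ have $b$-measure at least $u/D$. They lose their weights.
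- Suppose that $\langle\tilde y,\hat z\rangle<1+3u$. By (5), the candidates with $\langle\tilde y,x\rangle>1+6u$ have $a$-measure at least $u/D$. They satisfy $\langle\theta,x-\hat z\rangle>3u-u/6$ and are deleted.

Thus $\theta$ guarantees progress $u/(D\Lambda)$, and the choice in Step 3 does at least as well. □

**Theorem 3.1** Algorithm 3.1 solves the stopping problem with

$$\exp O\Big(\sqrt{k\log m\log(1/\delta)}+\sqrt k\log(k/\delta)\Big)$$

probes and $(k/\delta)^{O(k)}$ arithmetic operations and evaluations of $f$.

**Proof:** A declaration in Step 1 is correct by Lemma 3.1.

Fix a guess $g$. After $d$ doublings and $q$ updates that each remove at least a share $\rho$ of the weight, the total weight is at most $|Y|e^{d/(2g)-\rho q}$. While the guess is in use, this is at least $2^{d/g}$. Hence

$$\big(\log2-\tfrac12\big)\,d/g+\rho q\le\log|Y|.$$

Every other update deletes at least a share $\rho$ of the candidates. So the guess uses $O(k\log(k/\delta)/\rho)$ probes and $O(gk\log(k/\delta))$ doublings.

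By Lemma 3.1, each doubling doubles a weight in $Y^*$, and these weights never decrease. The total weight is therefore at least $2^{d/m}$, so no guess $g\ge m$ is abandoned. Only guesses $g<2m$ occur.

By Lemma 2.1, $\log g=O(k\log(1/\delta))$, so the term $\log g$ in Lemma 3.2 is absorbed by the first term. Summing over the guesses gives the probe bound. Each step is an exhaustive search over sets of size $(k/\delta)^{O(k)}$, which gives the bound on the other operations. □

**Corollary 3.1** Suppose that $0\le f\le1$ and $\varepsilon\le1/2$. Let $m^*$ be the largest value of $m$ over all thresholds. A test within $5\varepsilon$ of the optimum can be found with $O(\log(1/\varepsilon))$ times the probes of Theorem 3.1, with $m^*$ in place of $m$.

**Proof:** Maintain the value of the best test found and an upper bound on the optimum, initially 1. Run the algorithm at their midpoint. Each run replaces their difference $\Delta$ by at most $\Delta/2+2\varepsilon$. □

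## 4 Lower Bounds

In this section every target value has the same number $N$ of records. Every point of the cube on the grid of mesh $1/N$ is then the stamp point of a set of records. Probes break ties lexicographically. Algorithms may be randomized, and must be correct with probability at least $2/3$ on every family.

We say that **$Q$ probes are necessary at size $m$** if, for a suitable $\tau$, every algorithm makes more than $Q$ probes with probability at least $1/4$ on some family that has no test above $\tau$ and has a certificate of size at most $m$.

We use the ε-net theorem [HW87, BEHW89]: for ranges of VC dimension $V$ and $\alpha\le1/2$, a random sample of size $O((V/\alpha)\log(1/\alpha))$ meets all ranges of measure at least $\alpha$ with probability at least $0.99$.

Both constructions hide a certificate behind a fixed set of decoys.

**Lemma 4.1** Let $F_0$ be a finite set of stamp points, $F$ a random nonempty subset of $F_0$, and $x^*$ a random stamp point. Suppose that:

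- **(a)** each point of $F_0$ is missing from $F$ with probability at most $q$;
- **(b)** for each $\theta\ne0$, we have $\langle\theta,x^*\rangle\ge\max_{x\in F_0}\langle\theta,x\rangle$ with probability at most $q$;
- **(c)** with probability at least $0.98$, we have $f\le\tau$ on $F$, the family $F$ has a certificate of size at most $m$, and $f(x^*)>\tau+2\varepsilon$.

Then $1/(200q)$ probes are necessary at size $m$.

**Proof:** Let $Q=\lfloor1/(200q)\rfloor$. Fix the algorithm's coins and consider its first $Q$ probes on $F_0$. By (a) and (b), with probability at least $0.99$ they receive the same answers on $F$ and on $F\cup\{x^*\}$.

On the event in (c), the algorithm makes the declaration with probability at least $2/3$ on $F$ and at most $1/3$ on $F\cup\{x^*\}$. So with probability at least $0.98/3$, that event holds and the two runs end differently. With probability at least $0.98/3-0.01>1/4$, the event holds and the run on $F$ makes more than $Q$ probes. Averaging gives a single such $F$. □

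### Fixed Accuracy

**Theorem 4.1** For entropy, $\varepsilon\le1/20$, sufficiently large $k$, and $k^2\le m\le e^{k/6400}$, at least $\exp\Omega(\sqrt{k\log m})$ probes are necessary at size $m$.

**Proof:** Let $N=2k$ and write $x=(\mathbf 1+v)/2$, so that $v$ ranges over the grid of mesh $1/k$ in $[-1,1]^k$. Put

$$\sigma^2=\sqrt{k\log m}/80,\qquad\tau=0.01 .$$

Let $F_0$ consist of the grid points with $\|v\|_2\le2\sigma$. Draw $m$ standard Gaussian vectors $y$, and let $P$ be the intersection of the halfspaces $\langle y,v\rangle\le\sqrt{k\log m}/20$. Put $F=F_0\cap P$, which contains $v=0$. Let $v^*$ be uniform on $\{\pm t\}^k$, where $t=\lceil k/2\rceil/k\in[1/2,1)$.

*(a)* By the Gaussian tail bound, a point of $F_0$ is missing with probability at most $me^{-\sqrt{k\log m}/40}\le e^{-\sigma^2}$.

*(b)* Let $B=\{v:\|v\|_\infty\le1,\ \|v\|_2\le\sigma\}$. Rounding a maximizer away from zero shows that the maximum of $\langle\theta,\cdot\rangle$ over $F_0$ is at least its maximum over $B$. By duality, the latter equals $\|\theta'\|_1+\sigma\|\theta''\|_2$ for some decomposition $\theta=\theta'+\theta''$.

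Since $\langle\theta',v^*\rangle\le t\|\theta'\|_1$, the event in (b) requires $\theta''\ne0$ and $\langle\theta'',v^*\rangle\ge\sigma\|\theta''\|_2$. By Hoeffding's inequality, this has probability at most $e^{-\sigma^2/2}$.

*(c)* A vector of length $\sqrt k/10$ violates one random halfspace with probability at least $m^{-1/4}$. Since $m\ge k^2$, the ε-net theorem shows that $P$ contains no vector of this length, with probability at least $0.99$. Being convex and containing $0$, the set $P$ then lies in the ball of that radius. On its intersection with the cube,

$$\mathrm{Ent}\le\frac1k\sum_i\big(\log2-h(x_i)\big)\le\frac{\|v\|_2^2}k\le\tau .$$

With probability at least $0.99$, the point $v^*$ has $|p-1/2|\le0.05$. Its value is then at least $h(0.45)-h(1/4)>0.12>\tau+2\varepsilon$.

Now apply Lemma 4.1 with $q=e^{-\sigma^2/2}$. □

### High Accuracy

To obtain the factor $\log(1/\varepsilon)$, we build the decoys from positive semidefinite matrices. Squaring turns a thin slab around a hyperplane into a halfspace, a device also used in range searching [Eri00].

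**Lemma 4.2** Let $y$ be uniform on the unit sphere of $\mathbb R^d$, where $4\mid d$.

1. If $\Pi$ is an orthogonal projection of rank $d/2$, then $\Pr[\|\Pi y\|^2\le\lambda]\le(4\lambda)^{d/4}$.
2. If $A$ is symmetric with $\operatorname{tr}A=\|A\|_F=1$, and $0<\lambda\le1$, then $\Pr[y^TAy\le\lambda]\ge c_0\sqrt\lambda$ for an absolute constant $c_0>0$.

**Proof:** The variable $\|\Pi y\|^2$ has the Beta$(a,a)$ distribution with $a=d/4$. The probability in part 1 is thus at most $\binom{2a-1}a\lambda^a\le(4\lambda)^a$.

For part 2, take independent standard Gaussian vectors $g,g'$ and put

$$W=(g^TAg)(g'^TAg')-(g^TAg')^2 .$$

This polynomial of degree four has mean $(\operatorname{tr}A)^2-\|A\|_F^2=0$. Hypercontractivity [OD14] gives $\mathbb EW^4\le9^4(\mathbb EW^2)^2$. By Hölder's inequality,

$$9^{-2}\sqrt{\mathbb EW^2}\le\mathbb E|W|\le2\sqrt{\mathbb EW^2\cdot\Pr[W\le0]} .$$

So $\Pr[W\le0]\ge9^{-4}/4$, which also holds if $W$ is identically zero.

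When $W\le0$, the form $A$ restricted to the plane of $g,g'$ has one eigenvalue at most 0 and the other at most 1. A uniform unit vector of that plane then has value at most $\lambda$ with probability at least $\frac2\pi\sqrt\lambda$. Unconditionally, this vector is uniform on the sphere. □

**Theorem 4.2** There is an absolute constant $C$ such that, for each of Gini, Ent and Chi, for $\varepsilon\le k^{-C}$, and for $\varepsilon^{-2}\le m\le\varepsilon^{-k/4096}$, at least

$$\exp\Omega\big(\sqrt{k\log m\log(1/\varepsilon)}\big)$$

probes are necessary at size $m$.

**Proof:** Put $s=\varepsilon^{1/8}$. By the choice of $C$, we may assume that $s$ is smaller than any fixed negative power of $k$. Let $c$ be the largest even integer with $\varepsilon^{-c}\le m$. Let $d$ be the largest multiple of 4 with $cd^2\le k$. Then $c\ge2$ and $d\ge64$, and

$$cd\log(1/s)=\Omega\big(\sqrt{k\log m\log(1/\varepsilon)}\big).$$

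It suffices to verify Lemma 4.1 with $q=s^{cd/32}$.

Let $\mathcal E$ be the affine space of tuples $X=(X_1,\dots,X_c)$ of symmetric $d\times d$ matrices of trace one. Its dimension is less than $k$. Let $O=(I/d,\dots,I/d)$, and define

$$t_l=\frac{\|X_l-I/d\|_F}{\sqrt{1-1/d}},\qquad|X|^2=\sum_lt_l^2 .$$

Call a block *pure* if it equals $xx^T$ for a unit vector $x$. A pure block has $t_l=1$.

*The hidden polytope.* Draw $m_1=\lfloor s^{-2c}\rfloor$ tuples $(y_1,\dots,y_c)$ of independent uniform unit vectors. Define $P\subseteq\mathcal E$ by requiring, for each tuple,

$$y_l^TX_ly_l\ge0\quad(1\le l\le c),\qquad\sum_ly_l^TX_ly_l\ge s^2.\tag{6}$$

Within $\mathcal E$, this set contains the Frobenius ball of radius $1/(2d)$ about $O$.

Let $A_1,\dots,A_c$ be symmetric matrices with trace and Frobenius norm one. By Lemma 4.2, the tuples with $y_l^TA_ly_l\le s^3$ for all $l$ have measure at least $(c_0s^{3/2})^c$. These ranges are intersections of $c$ halfspaces in the entries of the $y_ly_l^T$, so their VC dimension is $k^{O(1)}$. Moreover $m_1(c_0s^{3/2})^c\ge c_0^2/(2s)$. By the ε-net theorem, the sample meets all these ranges with probability at least $0.99$.

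Suppose that it does, and let $X\in P$. Write $X_l=I/d+t_l(A_l-I/d)$ with $A_l$ as above. Some sampled tuple satisfies

$$y_l^TX_ly_l\le(1-t_l)/d+t_ls^3\quad\text{for all }l.$$

Put $\omega=2ds^3$. The first constraints in (6) give $t_l\le1+\omega$. The last one gives $\sum_lt_l\le c-ds^2+c\omega$. Therefore

$$|X|^2\le c-ds^2+3c\omega\le c-s^2\quad\text{on }P.\tag{7}$$

*The decoys.* Call a block *thick* if it equals $(1-s)xx^T+(2s/d)\Pi$, where $x$ is a unit vector and $\Pi$ is a projection of rank $d/2$. The decoys are $O$ and all tuples with $c/2$ thick blocks and $c/2$ pure blocks.

The point $O$ always lies in $P$. Any other decoy can violate (6) only if $\|\Pi y_l\|^2<ds/2$ in each of its thick blocks. By Lemma 4.2, a fixed decoy lies outside $P$ with probability at most

$$m_1(2ds)^{cd/8}\le s^{cd/16-2c}\le q.\tag{8}$$

*The good rule.* Let $X^*=(x_1x_1^T,\dots,x_cx_c^T)$ with independent uniform unit vectors $x_l$. Then $|X^*|^2=c$.

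Up to an additive constant, every linear function on $\mathcal E$ has the form $-\sum_l\langle Q_l,X_l\rangle$, with each $Q_l$ positive semidefinite and singular. Let $\lambda_l$ be the $(d/2)$-th smallest eigenvalue of $Q_l$, and order the blocks so that $\lambda_1\le\dots\le\lambda_c$.

Form a decoy as follows. Take every unit vector in the kernel of its $Q_l$, and make the first $c/2$ blocks thick along their lowest $d/2$ eigenvectors. This decoy has $\sum_l\langle Q_l,X_l\rangle\le(cs/2)\lambda_{c/2}$.

If $X^*$ is strictly better, then $\lambda_{c/2}>0$. Moreover, for every $l>c/2$, the projection of $x_l$ onto the highest $d/2$ eigenvectors of $Q_l$ has squared length below $cs/2$. By Lemma 4.2,

$$\Pr[X^*\text{ is strictly better than all decoys}]\le(2cs)^{cd/8}\le q.\tag{9}$$

*Conversion to stamp points.* Write $x=\frac12\mathbf 1+v$. Choose an affine map $\iota$ from $\mathcal E$ into $\{v:\sum_iv_i=0\}$ with $\|\iota X\|_2=s^2|X|$. Let $N$ be the least even integer that is at least $s^{-8}$.

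Let $F_0$ consist of the grid points within $\ell_\infty$ distance $2/N$ of the image of a decoy. Assign one such decoy to each of them, with $O$ assigned to $v=0$. Let $F$ consist of the points whose decoys lie in $P$. Let $v^*$ be a grid point nearest to $\iota X^*$.

Condition (a) follows from (8). In any direction $\theta$, the set $F_0$ reaches at least $\|\theta\|_1/N$ beyond the images of all decoys. The point $v^*$ reaches at most $\|\theta\|_1/(2N)$ beyond $\iota X^*$. So (b) follows from (9).

For (c), note that $F$ lies within Euclidean distance $\ell=2\sqrt k/N$ of $\iota P$. Within its span, $\iota P$ contains a ball of radius $s^2/(2d)$ about $0$. Hence $F$ lies in the product $P'$ of $(1+2d\ell/s^2)\,\iota P$ with a box of half-width $\ell$ in the orthogonal complement. The set $P'$ is defined by at most

$$(c+1)m_1+2k\le s^{-3c}\le m$$

halfspaces. When (7) holds, $\|v\|_2^2\le cs^4-s^6+k^{O(1)}s^8$ on $P'$.

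Let $\bar v$ be the mean coordinate of $v$. Expanding the formulas of Section 2.2 about the center gives

$$f=C_f\big(\|v-\bar v\mathbf 1\|_2^2+O(k\|v\|_2^4)\big),$$

where $C_f$ is $4/k^2$ for Gini, $2/k$ for Ent, and $4/k$ for Chi. Consequently

$$f\le C_f\big(cs^4-s^6+k^{O(1)}s^8\big)\ \text{ on }P',\qquad f(v^*)\ge C_f\big(cs^4-k^{O(1)}s^8\big).$$

Take $\tau=C_f(cs^4-s^6/2)$. Since $\varepsilon=s^8$, we have $f\le\tau$ on $P'$ and $f(v^*)>\tau+2\varepsilon$. This proves (c). □

Together with the resolutions in Section 2.2, Theorems 3.1, 4.1 and 4.2 give the two tight ranges stated in the introduction.

## 5 Concluding Remarks

In the two ranges where our bounds meet, the logarithm of the cost of stopping is, up to a constant, the geometric mean of the logarithms of the certificate size and of the exhaustive cost. Any certificate whose logarithm is asymptotically smaller than that of the exhaustive cost can therefore be exploited. On the other hand, no polynomial in $m$, $k$ and $1/\varepsilon$ bounds the number of probes, even for the three standard criteria.

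The results have three limits.

- The algorithm saves probes, while its own time and space are $(k/\delta)^{O(k)}$. This cost is independent of the number of tests, but the algorithm is not a practical method for large $k$.
- The upper bound applies to unions of categorical values, whose hull is a zonotope, but our hard families are not of that form. A smaller bound may hold for zonotopes.
- We have not determined the number of probes when $m$ is much smaller than $1/\varepsilon$. This range includes exact optimization.
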